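# Attractors of Flexible ALADIN: When Packet Loss Makes Local Maxima Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible ALADIN models packet loss by letting each agent report with probability $p$ in every round. We ask whether, on non-convex problems, it is attracted to the same stationary points as synchronous ALADIN. In general it is not. Arbitrarily rare packet loss can make a strict local maximizer attracting, which never happens for the synchronous method. Packet loss can also make a stable minimizer unstable. We then give a sharp safeguard. Let $B_i$ be the Hessian approximation of agent $i$ and $P_i$ its proximal weight. If $\nabla^2f_i\preceq B_i\prec2\nabla^2f_i+P_i$, then for every $p$ a nondegenerate stationary point is attracting if and only if it is a local minimizer. An arbitrarily small violation of either inequality allows attracting maximizers. When the inequalities hold uniformly with constant matrices, the method converges globally without a line search, generically to a local minimizer.

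## I. INTRODUCTION

Many tasks in learning and control take the form of the consensus problem

$$
\min_{x_i,y\in\mathbb R^n}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_i=y,
\tag{1}
$$

with possibly non-convex $f_i$. We write $F=\sum_i f_i$. Consensus ALADIN [2], [3] solves (1) by alternating local proximal problems with a quadratic program, which is built from local gradients and Hessian approximations $B_i\succ0$.

Du, Zhou, Zhu and Rikos [1] introduced Flexible Consensus ALADIN (FC-ALADIN). Only a random set of agents reports in each round, and the coordinator reuses the last report of every other agent. For non-convex problems, [1, Theorem 2] gives local convergence under a small Hessian error and an inequality assumed along the iterates.

The requirement $B_i\succ0$ has a further effect: it makes saddle points and maximizers unstable for the synchronous method. Since every stationary point of $F$ remains a fixed point under random polling, one might expect packet loss to change only the speed of the method. This leads to our question: *does packet loss change which stationary points attract ALADIN?*

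It does. Take

$$
f_1(x)=-\tfrac3{10}x^2,\qquad f_2(x)=\tfrac16x^2,\qquad B_1=1,\quad B_2=3,
\tag{2}
$$

with unit proximal weights. The origin maximizes $F$, and the synchronous method moves away from it. However, if agents $2,1,1,2$ report alone in four consecutive rounds, FC-ALADIN lands exactly on the origin from any state. For every $p\in(0,1)$, it therefore terminates at the maximizer almost surely. We show that the attraction survives perturbation, and we determine how to exclude it.

### A. Related Work

Global results for Consensus ALADIN use convexity [3], [5] or an outer globalization loop [4]. Flexible ADMM is known to reach stationary points of non-convex problems [6]. Avoidance of strict saddles has been proved for deterministic first-order methods [7], Bregman ADMM [8], and randomized coordinate descent [9]. We know of no such result for FC-ALADIN.

The closest negative result is that stochastic gradient descent can converge to local maxima [10]. There, each step uses only a sampled objective, whereas FC-ALADIN always uses a model of every agent. Random asynchronous updates are also known to change the stability of linear iterations [11].

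Our proofs use several existing ideas. Vanishing matrix products are linked to Lyapunov exponents in [12]. Obtaining such products from a rotation and a singular matrix is a known mechanism for random cocycles [13]. Our merit function is the Toland dual [14] of (1). It equals the surrogate value used to analyze MISO and Finito [15], [16], which have no local proximal problem.

### B. Contributions

Section III identifies the window

$$
\nabla^2f_i\ \preceq\ B_i\ \prec\ 2\nabla^2f_i+P_i
\tag{3}
$$

and proves the results in Table I. No hypothesis on the iterates is needed, and the Hessian error may be large.

**Table I. Nondegenerate stationary points under FC-ALADIN**

| | Saddles and maximizers | Minimizers |
|---|---|---|
| $p=1$, any $B_i\succ0$ | never attract (Thm. 1) | attract if linearly stable |
| any $p$, inside (3) | never attract (Thms. 1, 4) | always attract (Thms. 1, 4) |
| $p<1$, outside (3) | can attract (Thm. 2) | can lose stability (Thm. 3) |

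**Notation:** A superscript $+$ marks the value after one round, and a superscript $k$ the value after $k$ rounds. For $S\subseteq\{1,\dots,N\}$, $E_S$ is the projector onto the blocks in $S$. A *full poll* is a round in which all agents report. A stationary point is *nondegenerate* if $\nabla^2F$ is nonsingular there.

## II. FLEXIBLE ALADIN AND ITS LINEARIZATION

Throughout, $f_i\in C^3(\mathbb R^n)$. The maps $B_i(\cdot)$ and $P_i(\cdot)$ are locally Lipschitz with symmetric positive definite values. The local problems are uniformly strongly convex: $\nabla^2f_i(\xi)+P_i(x_i)\succeq c_0I$ for some $c_0>0$ and all $\xi,x_i$.

> **Algorithm 1: FC-ALADIN [1]**
>
> **Initialization:** Choose $x=(x_1,\dots,x_N)$.
>
> **Repeat**, with $g_i=\nabla f_i(x_i)$, $B_i=B_i(x_i)$ and $P_i=P_i(x_i)$:
>
> 1. **Coordination:**
> $$y=\Big(\sum_iB_i\Big)^{-1}\sum_i(B_ix_i-g_i),\qquad \lambda_i=B_i(x_i-y)-g_i.$$
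> 2. **Agents update:** Each agent joins the active set $\mathcal C$ independently with probability $p\in(0,1]$. For $i\in\mathcal C$,
> $$x_i^+=\arg\min_\xi\ f_i(\xi)+\lambda_i^\top\xi+\tfrac12\|\xi-y\|_{P_i}^2.$$
> For $i\notin\mathcal C$, $x_i^+=x_i$.

The choice $P_i=B_i$ is [1, Algorithm 2], and $P_i=\rho I$ is the version in [1, Theorem 2]. The limit $\rho\to\infty$ gives the stochastic Newton iteration [17] with approximate Hessians.

Let $\nabla F(y^*)=0$. Then $x^*=(y^*,\dots,y^*)$ is fixed for every active set. Evaluating all matrices at $y^*$, put

$$
H_i=\nabla^2f_i,\quad D_i=B_i-H_i,\quad W_i=B_i+P_i,\quad H=\sum_iH_i,\quad B=\sum_iB_i.
$$

Let $u=x-x^*$. To first order, $y-y^*$ equals $\delta y=B^{-1}\sum_jD_ju_j$, and $\lambda_i$ changes by $D_iu_i-B_i\delta y$. By the local optimality conditions, a round with active set $S$ maps $u$ to $T_Su+O(\|u\|^2)$, where

$$
(T_Su)_i=\begin{cases}(H_i+P_i)^{-1}(W_i\,\delta y-D_iu_i),&i\in S,\\ u_i,&i\notin S.\end{cases}
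\tag{4}
$$

The remainder vanishes if the $f_i$ are quadratic and $B_i,P_i$ are constant. We write $J=T_{\{1,\dots,N\}}$ for the synchronous matrix.

**Definition.** The point $y^*$ is *attracting for $p$* if, for every neighborhood $V$ of $x^*$,

$$
\mathbb P\big(x^k\in V\text{ for all }k,\ \ x^k\to x^*\big)\to1\qquad\text{as }x^0\to x^*.
$$

## III. ATTRACTORS OF FC-ALADIN

Section III-A treats stationary points inside the window, Section III-B shows that the window is sharp, and Section III-C gives a global result.

### A. Local Convergence Inside the Window

**Theorem 1.** *Let $\nabla F(y^*)=0$.*

*(a) If $H$ has a negative eigenvalue, then $J$ has a real eigenvalue greater than one, and $y^*$ is not attracting for $p=1$.*

*(b) If $B_i\succeq H_i$ for all $i$ and $J$ has spectral radius $r<1$, then $y^*$ is attracting for every $p\in(0,1]$.*

*(c) If $H_i\preceq B_i\prec2H_i+P_i$ for all $i$ and $H$ is nonsingular, then for every $p\in(0,1]$ the point $y^*$ is attracting if and only if $H\succ0$.*

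*Proof:* See Appendix II. ∎

The lower inequality holds whenever $B_i$ is obtained from the exact Hessian by raising eigenvalues. The upper one then holds for $P_i=\rho I$ with $\rho$ large, independently of $p$ and $N$. For $P_i=B_i$, in contrast, the upper inequality reads $H_i\succ0$, so it fails for every non-convex agent.

### B. Attracting Maximizers Outside the Window

In each case below, $n=1$ and $H<0$, so $y^*$ is a strict local maximizer of $F$. Let $\mathcal I\subset(0,1)$ be any compact interval.

**Theorem 2.**

*(a) (Upper edge.) Let $N=4$, $B_i=P_i=1$ and $(H_1,\dots,H_4)=(0,0,0,h)$. For $h$ in a dense subset $\mathcal D$ of $(-\frac13,0)$, the point $y^*$ is attracting for every $p\in(0,1)$. For $h$ in an open dense subset, it is attracting for every $p\in\mathcal I$.*

*(b) (Lower edge.) For every $\nu>0$ there is $\eta\in(0,\nu^2)$ with the following property. Let $N=2$, $B_i=1$, $P_i=\rho$ and $(H_1,H_2)=(1+2\nu,\,-1-2\nu-2\eta)$. For all sufficiently large $\rho$, the point $y^*$ is attracting for every $p\in\mathcal I$.*

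*(c) (Explicit interval.) Let $N=2$, $(B_1,B_2)=(1,3)$, $P_i=1$ and $(H_1,H_2)=(-\frac35,h)$. For $h=\frac13$, the point $y^*$ is attracting for every $p\in(0,1)$. There is $p_0>0$ such that it is attracting for all $h\in[0.33,0.34]$ and $p\in(0,p_0]$.*

*In each case, for fixed $p$, attraction persists under small perturbations of all $H_i,B_i,P_i$. If the $f_i$ are quadratic, $B_i,P_i$ are constant and $p\in(0,1)$, then in (a) with $h\in\mathcal D$ and in (c) with $h=\frac13$, the algorithm reaches $x^*$ in finite expected time from every initial point.*

*Proof:* See Appendix III. ∎

Case (a) violates only the upper inequality of (3), by $2|h|$. It covers both versions of the algorithm in [1], with exact Hessians clipped from below at one. Case (b) violates only the lower inequality, by $2\nu$, and increasing $\rho$ does not help. Thus neither edge of the window can be moved. We make no claim about the Lebesgue measure of the open dense set in (a).

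The mean iteration does not show this effect. By Theorem 1(a), $\mathbb E\,T_{\mathcal C}=(1-p)I+pJ$ is unstable in all these examples.

Packet loss can also destroy convergence to a minimizer, so the hypothesis $B_i\succeq H_i$ cannot be dropped from Theorem 1(b).

**Theorem 3.** *For every $p\in(0,1)$ there are $\rho>0$ and scalar quadratics $f_1,f_2$ with $F$ strongly convex such that, for $B_i=1$ and $P_i=\rho$, the synchronous method converges from every initial point, while FC-ALADIN is almost surely unbounded from almost every initial point.*

*Proof:* See Appendix IV. ∎

### C. Global Convergence for Smooth Non-convex Cases

**Theorem 4.** *Let $B_i,P_i$ be constant, let $F$ be coercive, and let $p\in(0,1]$. Suppose that for some $\varepsilon>0$ and all $i,\xi$,*

$$
\nabla^2f_i(\xi)+\varepsilon I\preceq B_i\preceq2\nabla^2f_i(\xi)+P_i-\varepsilon I.
\tag{5}
$$

*(a) From every initial point, $x_i^k-y^k\to0$ and $\nabla F(y^k)\to0$ almost surely. Moreover, $\sum_k\mathbb E\|\nabla F(y^k)\|^2\le C/p$, with $C$ independent of $p$.*

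*(b) Suppose also that all stationary points are nondegenerate and that*

$$
\det\Big(B-\sum_{i\in S}W_i\Big)\ne0\qquad\text{for all }S.
\tag{6}
$$

*Then, for almost every initial point, $y^k$ converges almost surely and R-linearly to a strict local minimizer of $F$.*

*Proof:* See Appendix V. ∎

If the gradients are $L$-Lipschitz, (5) holds for $B_i=bI$ and $P_i=\rho I$ with $b>L$ and $\rho>b+2L$. Condition (6) excludes only finitely many $\rho$.

Theorem 2 shows that (5) is sharp too. Its examples prescribe the data only at $y^*$ and tolerate perturbations. They can therefore be made to satisfy (6), and completed to coercive double wells by raising the curvature of the concave agent away from $y^*$.

## IV. CONCLUSION

Packet loss can change the attractors of ALADIN on non-convex problems. Under the window (3), the nondegenerate attractors are exactly the local minimizers, whatever the loss rate. Arbitrarily close to either edge, local maximizers can attract. Degenerate stationary points, global convergence with varying $B_i$, and the resource allocation variant of [1] are not treated here.

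## APPENDIX I: CRITERIA FOR ATTRACTION

Let $A_m=T_{\mathcal C^{m-1}}\cdots T_{\mathcal C^0}$.

**Lemma 1.** *Suppose that for some norm, $m\ge1$, $\alpha>0$ and $\theta<1$, we have $\mathbb E\|A_mu\|^\alpha\le\theta\|u\|^\alpha$ for all $u$. Then $y^*$ is attracting.*

*Proof:* Fix $\theta'\in(\theta,1)$. There are finitely many $m$-round maps, each equal to its linearization plus $O(\|u\|^2)$. Hence, for all small $r_0>0$,

$$
\mathbb E\big[\|u^{(j+1)m}\|^\alpha\mid u^{jm}\big]\le\theta'\|u^{jm}\|^\alpha\qquad\text{if }\|u^{jm}\|<r_0.
$$

Stop the process $(\theta')^{-j}\|u^{jm}\|^\alpha$ when $\|u^{jm}\|\ge r_0$. It is then a nonnegative supermartingale, so it is stopped with probability at most $(\|u^0\|/r_0)^\alpha$. It is also almost surely bounded, so $u^{jm}\to0$ if it is never stopped. Intermediate iterates are bounded by a constant times $\|u^{jm}\|$, and $r_0$ can be arbitrarily small. ∎

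**Lemma 2.** *Let $(T_S^0)_S$ be a family of matrices with a vanishing finite product, and let $\mathcal I\subset(0,1)$ be compact. If $(T_S)_S$ is sufficiently close to $(T_S^0)_S$, then $y^*$ is attracting for all $p\in\mathcal I$.*

*Proof:* Let the vanishing product have length $m$. Its polling sequence has probability at least some $\pi_0>0$ for all $p\in\mathcal I$. If $C\ge1$ bounds all products of length $m$, then $\mathbb E\|A_m^0\|^\alpha\le(1-\pi_0)C^\alpha<1$ for small $\alpha$. By continuity, $\mathbb E\|A_m\|^\alpha<1$ for nearby families, uniformly in $p\in\mathcal I$. Apply Lemma 1. ∎

## APPENDIX II: PROOF OF THEOREM 1

Put $K_i=H_i+P_i\succ0$, so that $D_i=W_i-K_i$.

**(a)** For $\tau\ge0$, define

$$
M(\tau)=B-\sum_iD_i(W_i+\tau K_i)^{-1}W_i.
$$

This matrix is symmetric, because $K_i(W_i+\tau K_i)^{-1}W_i=(K_i^{-1}+\tau W_i^{-1})^{-1}$. We have $M(0)=H$ and $M(\tau)\to B\succ0$ as $\tau\to\infty$. Hence $M(\tau)e=0$ for some $\tau>0$ and $e\ne0$.

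For $u_i=(W_i+\tau K_i)^{-1}W_ie$, we get $\delta y=e$, and (4) gives $Ju=(1+\tau)u$. By the principle of linearized instability, $x^*$ is unstable for $p=1$.

**(b)** Let $U$ stack the matrices $W_i^{1/2}$, and set

$$
v_i=W_i^{-1/2}K_iu_i,\qquad \Gamma=\operatorname{diag}\big(W_i^{1/2}K_i^{-1}W_i^{1/2}-I\big),\qquad R=UB^{-1}U^\top-I.
$$

In the coordinates $v$, we have $J=R\Gamma$. The condition $B_i\succeq H_i$ means $\Gamma\succeq0$, and the window means $0\preceq\Gamma\prec I$.

The symmetric matrix $\Gamma^{1/2}R\Gamma^{1/2}$ has the same spectrum as $J$, so its norm is $r$. Let $\Gamma_\epsilon=\Gamma+\epsilon I$. For small $\epsilon>0$,

$$
\|Jv\|_{\Gamma_\epsilon}\le r_\epsilon\|v\|_{\Gamma_\epsilon},\qquad r_\epsilon:=\|\Gamma_\epsilon^{1/2}R\Gamma^{1/2}\|<1.
$$

Since $\Gamma_\epsilon$ is block diagonal,

$$
\mathbb E\|T_{\mathcal C}v\|_{\Gamma_\epsilon}^2\le(1-p+pr_\epsilon^2)\|v\|_{\Gamma_\epsilon}^2.
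$$

Lemma 1 applies.

**(c)** Let $Q=I-\Gamma^{1/2}R\Gamma^{1/2}$. Then $Q\preceq I+\Gamma\prec2I$. The matrix

$$
\begin{pmatrix}I+\Gamma&\Gamma^{1/2}U\\U^\top\Gamma^{1/2}&B\end{pmatrix}
$$

has positive definite diagonal blocks, and its two Schur complements are $Q$ and $B-\sum_i(W_i-K_i)=H$. Thus $Q$ and $H$ have the same numbers of negative and of zero eigenvalues. If $H\succ0$, then $0\prec Q\prec2I$, so $r<1$ and (b) applies.

Otherwise, $Q$ is nonsingular and has a negative eigenvalue. Put $\omega=\Gamma^{1/2}v$ and $\psi(v)=-\omega^\top Q\omega$. The linearized update is $\omega^+=\omega-E_SQ\omega$, so

$$
\psi(T_Sv)\ge\psi(v)+(2-\lambda_{\max}(Q))\|E_SQ\omega\|^2.
$$

Also, $\|Jv\|=\|R\Gamma^{1/2}\omega\|\le C\|Q\omega\|$. Hence there is $a>0$ such that every product $A$ ending with a full poll satisfies

$$
\psi(Av)\ge\psi(v)+a\|Av\|^2.
\tag{7}
$$

Start the nonlinear algorithm on a fixed ray where $\psi>0$, and decrease $a$ so that $\psi(v)\ge a\|v\|^2$ on that ray. Choose $b\in(0,\frac12)$ with $2b\psi(v)\le a\|v\|^2$ for all $v$.

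Divide time into epochs, each ending with the next full poll. Suppose an epoch of $\ell$ rounds takes $v$ to $v'$ inside a small ball $\|v\|<r_0$. The quadratic remainders and (7) give

$$
\psi(v')\ge\psi(v)+a\|v'\|^2-C_1^\ell\|v\|^3,
$$

with $C_1>1$ independent of $r_0$. Call the epoch *good* if $C_1^\ell\|v\|\le ab$. If it is good and $\psi(v)\ge a\|v\|^2$, then $\psi(v')\ge(1-b)\psi(v)+a\|v'\|^2$. Therefore

$$
\psi(v')\ge a\|v'\|^2,\qquad \psi(v')\ge\frac{1-b}{1-2b}\,\psi(v).
$$

So a run of good epochs must leave the ball.

Epoch lengths are geometric. Thus an epoch starting at $v$ is bad with conditional probability at most $C_2\|v\|^\beta$, for some $\beta>0$. Until the first bad epoch or the exit, $\psi$ grows geometrically and is comparable to $\|v\|^2$ at the starts of epochs. These conditional probabilities therefore sum to at most $C_3r_0^\beta$. For small $r_0$, the algorithm leaves the ball with probability at least $\frac12$, however close to $x^*$ it starts on the ray. Hence $y^*$ is not attracting. ∎

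## APPENDIX III: PROOF OF THEOREM 2

For $n=1$ and $D_i\ne0$, use the coordinates $z_i=D_iu_i$. By (4), an active agent performs

$$
z_i^+=\gamma_i\Big(w_i\sum_jz_j-z_i\Big),\qquad \gamma_i=\frac{B_i-H_i}{H_i+P_i},\quad w_i=\frac{W_i}{B}.
\tag{8}
$$

**(a)** Here $w_i=\frac12$, $\gamma_1=\gamma_2=\gamma_3=1$, and $\gamma:=\gamma_4=(1-h)/(1+h)$ ranges over $(1,2)$. We construct a rank-one product and a rotation, and then combine them.

*A rank-one product.* Put $\xi_i=z_i-z_4$ for $i\le3$. While agent 4 is inactive, an active agent performs $\xi_i^+=\frac12\sum_j\xi_j-\xi_i$. Polling $\{1,2\}$ produces a vector $\xi$ of the form $(a,b,a+b)$. Polling $\{1,3\}$ then gives $(b,b,0)$, and polling $\{1,2\}$ gives zero. Thus

$$
\Pi:=T_{\{1,2\}}T_{\{1,3\}}T_{\{1,2\}}\quad\text{maps }z\text{ to }z_4\mathbf 1,
$$

where $\mathbf 1$ is the all-ones vector.

*A rotation.* The plane $\{(a,a,a,b)\}$ is invariant under $\Pi$, $A:=T_{\{1,2,3\}}$ and $J$. In the coordinates $(a,b)$,

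$$
\Pi=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad A=\frac{I+\Pi}2,\qquad J=\frac12\begin{pmatrix}1&1\\3\gamma&-\gamma\end{pmatrix}.
$$

The characteristic polynomial of $J$ is $t^2+\frac{\gamma-1}2t-\gamma$. Its roots are some $s\in(1,\gamma)$ and $-\gamma/s$. The ratio of their moduli is

$$
\kappa=\frac\gamma{s^2}=1+\frac{\gamma-1}{2s}\in\Big(1,\frac32\Big).
$$

Let $G=(sI-J)/(s+\gamma/s)$ be the spectral projector of the negative root. Since $\operatorname{tr}(J\Pi)=\gamma$,

$$
\beta:=\operatorname{tr}(G\Pi)=\frac{s-\gamma}{s+\gamma/s}<0,\qquad 1-\beta=\frac{\gamma(1+s)}{s^2+\gamma}\le\frac43.
$$

The last inequality follows from $\gamma(3s-1)\le6s-2\le4s^2$. As $A^m=\Pi+2^{-m}(I-\Pi)$, we obtain

$$
a_m:=\operatorname{tr}((I-G)A^m)=1-\beta+2^{-m}\beta\in[1,\tfrac43],
$$

$$
b_m:=\operatorname{tr}(GA^m)=\beta+2^{-m}(1-\beta).
$$

Let $m\ge1$ be the first index with $b_m\le0$. Then $b_m>b_m-b_{m-1}\ge-\frac432^{-m}$. Let $k$ be the first index with $\kappa^k\ge2^{m/2}$. Then $\kappa^k<\frac322^{m/2}$. The product $M=J^{2k}A^m$ has determinant $\gamma^{2k}2^{-m}$, and

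$$
\frac{\operatorname{tr}M}{\sqrt{\det M}}=2^{m/2}a_m\kappa^{-k}+2^{m/2}b_m\kappa^k.
$$

The first term lies in $(0,\frac43]$ and the second in $(-2,0]$. Hence $M$ has nonreal eigenvalues.

*Vanishing products.* Keep $m,k$ fixed, and let $\gamma$ vary in an arbitrarily small interval around its given value. The eigenvalues of $M$ are $\sqrt{\det M}\,e^{\pm\mathrm i\vartheta(\gamma)}$, with $\vartheta$ continuous.

The rational function $(\operatorname{tr}M)^2/\det M$ is less than $4$ on this interval. It is at least $4$ at $\gamma=1$, where $M\mathbf 1=\mathbf 1$. So $\vartheta$ is not constant on the interval.

The last entry of $M^l\mathbf 1$ equals

$$
(\det M)^{l/2}\operatorname{Re}\big(c(\gamma)e^{\mathrm il\vartheta(\gamma)}\big),
$$

where $c$ is continuous, independent of $l$, and satisfies $\operatorname{Re}c=1$. For large $l$, the phase varies by more than $\pi$ over the interval. The entry therefore vanishes at some $\gamma$ in the interval, and there $\Pi M^l\Pi=0$ on $\mathbb R^4$.

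Thus vanishing products exist for a dense set $\mathcal D$ of values of $h$. Lemma 2 gives both claims of (a).

**(b)** As $\rho\to\infty$, (4) converges to the system in which an active agent sets

$$
u_i^+=\delta y=-\nu u_1+du_2,\qquad d=1+\nu+\eta.
$$

By Lemma 2, it suffices to find a vanishing product for this limit. Put $r_i=\delta y-u_i$. The single polls act as

$$
\{1\}:\ (\delta y,r_1,r_2)\mapsto(\delta y-\nu r_1,\ -\nu r_1,\ r_2-\nu r_1),
$$

$$
\{2\}:\ (\delta y,r_1,r_2)\mapsto(\delta y+dr_2,\ r_1+dr_2,\ dr_2).
$$

Start from $u=(1,1)$, where $r_1=r_2=\eta$, and first take $\eta=\nu^2$. Under repeated polls of $\{2\}$, $r_2$ stays positive and

$$
\frac{\nu r_1}{r_2}\to\frac{\nu d}{d-1}=\frac{1+\nu+\nu^2}{1+\nu}>1.
$$

After enough of them, one poll of $\{1\}$ makes $r_2$ negative. Enough further polls of $\{2\}$ then make $\delta y$ negative.

Fix this finite sequence. Its final value of $\delta y$ is a polynomial in $\eta$ that equals $1$ at $\eta=0$. It therefore vanishes at some $\eta\in(0,\nu^2)$. A full poll maps any $u$ to $\delta y\,(1,1)$. Adding a full poll before and after the sequence gives a vanishing product.

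**(c)** Now (8) reads

$$
z_1^+=2(z_2-z_1),\qquad z_2^+=\gamma_2z_1,\qquad \gamma_2=\frac{3-h}{1+h}.
$$

For $h=\frac13$ we have $\gamma_2=2$. The polls $\{2\},\{1\},\{1\},\{2\}$ give

$$
(a,b)\mapsto(a,2a)\mapsto(2a,2a)\mapsto(0,2a)\mapsto(0,0).
$$

This verifies example (2), and Lemma 2 applies.

For general $h$, the matrix $T_{\{2\}}$ has range $\mathbb R(1,\gamma_2)$. Between successive occurrences of the active set $\{2\}$, the state is thus multiplied by independent copies of a random scalar $X$. If the intervening nonempty rounds are $k$ polls of $\{1\}$, then $X$ equals

$$
X_k=1+t-t(-2)^k,\qquad t=\tfrac23\gamma_2-1.
$$

This event has probability $\big(\frac{1-p}{2-p}\big)^{k+1}$, which tends to $2^{-k-1}$ as $p\to0$.

For $h\in[0.33,0.34]$, we have $t\in[0.32338,0.33835]$. Hence $X_0=1$ and

$$
|X_1|\le2.02,\quad |X_2|\le0.03,\quad |X_3|,|X_4|\le4.1,\quad |X_k|\le0.4\cdot2^k\quad(k\ge5).
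$$

With the weights $2^{-k-1}$, the logarithms of these bounds sum to

$$
\tfrac18\big(2\ln2.02+\ln0.03+\tfrac34\ln4.1+\tfrac14\ln25.6\big)<-0.02.
$$

For any sequence, $\ln|X|$ is at most a constant times its number of nonempty rounds. Sequences containing a full poll therefore contribute at most $O(p)$ to $\mathbb E\ln|X|$. So $\mathbb E\ln|X|<0$ for all small $p$, uniformly in $h$.

By the law of large numbers, the top Lyapunov exponent is negative, possibly $-\infty$. By the Furstenberg–Kesten theorem [18], this exponent equals $\inf_m\frac1m\mathbb E\ln\|A_m\|$. Thus $\mathbb E\ln\|A_m\|<0$ for some $m$. Since $A_m$ takes finitely many values, $\mathbb E\|A_m\|^\alpha<1$ for small $\alpha$, and Lemma 1 applies.

**Final claims.** Each case establishes $\mathbb E\|A_m\|^\alpha<1$, which is an open condition on the data. For quadratic $f_i$ and constant matrices, (4) is exact. The algorithm then reaches $x^*$ once the polling sequence of a vanishing product occurs, which takes finite expected time. ∎

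## APPENDIX IV: PROOF OF THEOREM 3

Let $\rho>1$ and $\gamma=(2\rho)^{-1/2}$. Take $f_i(x)=\frac12H_ix^2$ with

$$
H_1=\frac{1+\rho}{1+\gamma}-\rho,\qquad H_2=\frac{1+\rho}{1-\gamma}-\rho.
$$

Then $H_i+\rho>0$ and $H=2(1+\rho)/(1-\gamma^2)-2\rho>0$. In (8), we have $(\gamma_1,\gamma_2)=(\gamma,-\gamma)$ and $w_1=w_2=w=(1+\rho)/2$. Hence

$$
J=\gamma\begin{pmatrix}w-1&w\\-w&1-w\end{pmatrix},\qquad J^2=-\tfrac12I.
$$

The synchronous method therefore converges from every initial point.

On the other hand, $|\det T_{\{i\}}|=\gamma(w-1)$, so

$$
\mathbb E\ln|\det T_{\mathcal C}|=2p(1-p)\ln\frac{\rho-1}{2\sqrt{2\rho}}-p^2\ln2.
$$

This is positive for large $\rho$, and then $|\det A_k|\to\infty$ almost surely. For each such polling sequence, the initial points with bounded orbits form a proper linear subspace. Fubini's theorem completes the proof. ∎

## APPENDIX V: PROOF OF THEOREM 4

**(a)** Let $h_i(\xi)=\frac12\|\xi\|_{B_i}^2-f_i(\xi)$. By (5), there is $c>0$ with

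$$
\varepsilon I\preceq\nabla^2h_i\preceq\frac{W_i}{2(1+c)}.
$$

Thus $z_i=\nabla h_i(x_i)$ is a bi-Lipschitz $C^2$ change of coordinates. In these coordinates, $y=B^{-1}\sum_iz_i$ and $\lambda_i=z_i-B_iy$. The optimality condition of an active agent becomes

$$
\Delta_i:=z_i^+-z_i=W_i(x_i^+-y).
\tag{9}
$$

With $h_i^*$ the convex conjugate, define

$$
\Phi(z)=\sum_ih_i^*(z_i)-\tfrac12\Big\|\sum_iz_i\Big\|_{B^{-1}}^2.
$$

Then $\nabla_i\Phi=x_i-y$, and the Fenchel–Young inequality gives $\Phi(z)\ge F(y)$.

We have $\nabla^2h_i^*\succeq2(1+c)W_i^{-1}$, and the last term of $\Phi$ is concave. Using (9),

$$
\Phi(z^+)-\Phi(z)\le\sum_{i\in\mathcal C}\Big((x_i^+-y)^\top\Delta_i-(1+c)\|\Delta_i\|_{W_i^{-1}}^2\Big)=-c\sum_{i\in\mathcal C}\|\Delta_i\|_{W_i^{-1}}^2.
\tag{10}
$$

For an active agent, $\|x_i-y\|\le\|x_i-x_i^+\|+\|x_i^+-y\|\le C\|\Delta_i\|$. Hence, for some $c'>0$,

$$
\Phi(z^+)\le\Phi(z)-c'\|E_{\mathcal C}\nabla\Phi(z)\|^2.
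\tag{11}
$$

Taking expectations and summing gives

$$
\sum_k\mathbb E\|\nabla\Phi(z^k)\|^2\le\frac{\Phi(z^0)-\min F}{c'p}.
$$

Finally, $\nabla F(y)=\sum_i(\nabla h_i(x_i)-\nabla h_i(y))$, so $\|\nabla F(y)\|\le C\|\nabla\Phi(z)\|$. This proves (a).

**(b)** *Convergence.* The sequence $y^k$ is bounded because $F(y^k)\le\Phi(z^0)$. Its increments tend to zero by (10). Almost surely its limit points are stationary, and stationary points are isolated. Hence $y^k$ and $z^k$ converge almost surely.

*Rate.* Let $k_1<k_2<\cdots$ be the rounds with a full poll. Almost surely, $k_m=O(m)$ and $\ell_m:=k_{m+1}-k_m=O(\log m)$. Fix a polling sequence with these properties.

Let $z^*$ correspond to a stationary point, and let $\mathbf I$ stack $N$ identity matrices. Then

$$
\nabla^2\Phi(z^*)=\operatorname{diag}(D_i^{-1})-\mathbf IB^{-1}\mathbf I^\top.
$$

By the Schur complement argument of Appendix II, this matrix has the same numbers of negative and of zero eigenvalues as $B-\sum_iD_i=H$. In particular, it is nonsingular, so $\Phi-\Phi(z^*)\le C\|\nabla\Phi\|^2$ near $z^*$.

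Along any orbit converging to $z^*$, the gap $\Phi(z^k)-\Phi(z^*)$ is nonnegative and nonincreasing. By (11), it eventually shrinks by a fixed factor at every full poll. So it decays exponentially in $k$. By (10), the increments and $\|z^k-z^*\|$ do too.

*Avoidance.* Suppose $H$ has a negative eigenvalue, and put $\phi(\delta)=\frac12\delta^\top\nabla^2\Phi(z^*)\delta$. The quadratic Taylor models of the $f_i$ at $y^*$ also satisfy (5). Applying (11) to them gives, in the coordinates $z$ and for some $a>0$,

$$
\phi(T_S\delta)\le\phi(\delta),\qquad \phi(J\delta)\le\phi(\delta)-2a\|\delta\|^2.
\tag{12}
$$

Let $Z_j$ be the closed set of states at time $k_j$ whose orbits satisfy $\|z^k-z^*\|\le e^{-\sqrt k}$ for all $k\ge k_j$. Every orbit converging to $z^*$ passes through $Z_j$ for all large $j$.

The update maps are $C^2$. So the difference of two orbits starting in $Z_j$ satisfies

$$
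\delta^{k+1}=\big(T_{\mathcal C^k}+O(e^{-\sqrt k})\big)\delta^k.
$$

Together with (12), this gives, for $m\ge j$,

$$
\phi(\delta^{k_{m+1}})\le\phi(\delta^{k_m})-\big(2a-C^{\ell_m}e^{-\sqrt{k_m}}\big)\|\delta^{k_m}\|^2.
$$

Since $\ell_m=O(\log m)$, the bracket is positive for all $m\ge j$ once $j$ is large. As $\delta^k\to0$, it follows that $\phi(\delta^{k_j})\ge0$.

Choose $e$ with $\phi(e)<0$. Every line parallel to $e$ then meets $Z_j$ at most once, so $Z_j$ has measure zero.

It remains to pull $Z_j$ back to time zero. The Jacobian of an update with active set $S$ is block triangular. Up to sign, its determinant is

$$
\det\Big(I-B^{-1}\sum_{i\in S}W_i\Big)\prod_{i\in S}\frac{\det\nabla^2h_i(x_i^+)}{\det\big(\nabla^2f_i(x_i^+)+P_i\big)},
$$

which is nonzero by (5) and (6). Each update is therefore a local diffeomorphism, and preimages of null sets are null.

Take the union over all large $j$ and over the countably many stationary points that are not minimizers. For almost every polling sequence, the initial points whose orbits converge to such a point form a null set. Fubini's theorem gives (b). ∎
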